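\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\lip}{\mathrm{Lip}_K}

\title{Hidden convexity in asymmetric pay-as-bid auction games\\ with a non-increasing demand hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider pay-as-bid auctions in which asymmetric producers with convex costs and finite capacities bid arbitrary non-decreasing supply functions, under a price cap, before a random and possibly elastic demand is realized. We assume that demand exceeds total capacity with positive probability and that its hazard rate is non-increasing in quantity and price. We prove that the logarithmic regret, summed over all units of all producers, is a convex function of the supply functions, and that its minimizers are exactly the pure-strategy Nash equilibria. Such an equilibrium exists, is unique when costs are strictly convex, and can be approximated by finite-dimensional convex programs. For inelastic demand with a twice continuously differentiable distribution, the hazard rate condition is also necessary for existence with every set of producers. With strictly convex costs, the equilibrium is the limit of the approximate equilibria of the games restricted to Lipschitz supply functions. With inelastic demand, a positive bounded hazard rate and strongly convex costs, we bound its distance from perfect competition in terms of the Herfindahl index. For exponential demand, existence and uniqueness extend to independent, privately known, strictly convex cost functions.
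\end{abstract}

\section{Introduction}\label{sec:intro}

In a pay-as-bid auction, every accepted unit is paid the price at which it was offered. Many balancing markets for electricity use this rule. The producers in these markets differ in size and technology, and they submit their supply functions before the imbalance is known. To predict the outcome one needs an equilibrium theory that allows for both asymmetry and demand uncertainty.

The two features have mostly been treated separately. With random demand and identical producers, the equilibrium conditions reduce to one differential equation with an explicit solution \citep{holmberg,pycia}. With different producers they form a coupled nonlinear system, whose form changes whenever a producer enters or exhausts its capacity. \citet{vanelli} avoid differential equations. They allow asymmetric costs and elastic demand, and prove existence and, in a special case, uniqueness of equilibrium. To do so they take demand to be deterministic and bound the slope of the supply functions by a constant $K$. For quadratic costs and affine demand, their equilibrium tends to the competitive outcome as $K$ grows. They leave demand uncertainty as an open direction.

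In this paper we treat any number of asymmetric producers facing a random demand, with no bound on slopes and no differentiability assumptions. Costs are convex, capacities are finite, and there is a price cap. Demand may be elastic. We assume that it exceeds total capacity with positive probability and that its hazard rate is non-increasing in quantity and price.

Our main result, Theorem \ref{th:main}, is that finding a pure-strategy equilibrium of this discontinuous game is a convex minimization problem. For each unit of capacity, divide the best expected profit that it could earn by the expected profit that it does earn. Take the logarithm and sum over all units of all producers. The resulting function of the supply functions is convex, its minimum is zero, and its minimizers are the equilibria. With strictly convex costs the equilibrium is therefore unique.

Two facts lead to this result. First, under the hazard rate condition each unit can be priced separately. Best responses are then unchanged when the profit of each unit is replaced by its logarithm, which is the logarithm of its margin plus the logarithm of its probability of sale. Second, that probability depends on the other bids only through the position of the unit in the merit order, and the units always fill the same set of positions. After taking logarithms, producers thus compete over the division of a total that depends only on aggregate supply. For inelastic demand this total is a constant.

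We then determine the reach of this result and draw consequences from it. For inelastic demand with a smooth distribution, a non-increasing hazard rate is exactly the condition under which every set of producers has a pure-strategy equilibrium (Theorem \ref{th:necessity}). With strictly convex costs, the unique equilibrium is the limit as $K\to\infty$ of the approximate equilibria of the Lipschitz games (Corollary \ref{co:lip}). In contrast with the deterministic case, this limit is inefficient for quadratic costs with different slopes (Proposition \ref{pr:ineff}). For inelastic demand with a positive bounded hazard rate and strongly convex costs, its expected payment nevertheless approaches the competitive one as concentration vanishes (Theorem \ref{th:comp}). Finally, for exponential demand there is a unique equilibrium even when the strictly convex cost functions and the capacities are private information, drawn independently from arbitrary distributions with bounded capacities (Theorem \ref{th:private}).

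\subsection{Related literature}

Supply function competition under demand uncertainty goes back to \citet{klemperer}, who study uniform pricing. The work closest to ours is \citet{holmberg}. For identical producers and inelastic demand, he derives the pay-as-bid equilibrium in closed form, proves existence under a decreasing hazard rate, and rules out multiplicity when demand can exceed capacity. We take both conditions from him. \citet{pycia} prove uniqueness of the pure-strategy equilibrium for symmetric bidders. They need no hazard rate condition for uniqueness, so our result does not contain theirs. Other symmetric models are solved by \citet{wang}, \citet{genc} and \citet{ausubel}, and \citet{federico} study price-taking producers.

\citet{anderson} derive general optimality conditions in terms of the probability that a unit is sold. They show that pure-strategy equilibria often fail to exist and construct mixed ones. The second-order obstruction behind Theorem \ref{th:necessity} comes from this line of work. Asymmetric producers that each bid a single price are studied by \citet{fabra} and \citet{caragiannis}.

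The use of single crossing to obtain monotone best responses is standard \citep{athey}. General existence theorems cover pay-as-bid auctions with finitely many units and private information \citep{reny}, but do not give uniqueness. The analogy between pay-as-bid and first-price auctions is discussed by \citet{wittwer}. In our model it is exact for exponential inelastic demand: the units of a producer then behave like the types of a bidder with independent private values. For that auction, \citet{lebrun} and \citet{maskin} prove uniqueness under regularity conditions, using differential equations. For other demand distributions the probability of sale does not factor across producers and this reduction is not available.

Our objective is a logarithmic version of the function of \citet{nikaido}. It is known that games are tractable when the sum of the payoffs is concave and each payoff is convex in the strategies of the others \citep{goodman,uryasev,evendar}. Our contribution is to show that the pay-as-bid auction has the same equilibria as a game of this kind.

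\subsection{Structure of the paper}

Section \ref{sec:model} defines the game and describes its best responses. Section \ref{sec:main} proves convexity, existence and uniqueness. Section \ref{sec:approx} deals with computation, the Lipschitz limit and the comparison with perfect competition. Section \ref{sec:private} treats private costs, and Section \ref{sec:conclusion} concludes. Necessity of the hazard rate condition is proved in the appendix.

\section{Model and problem formulation}\label{sec:model}

This section writes the utility of a producer as an integral over its units and shows that the integrand can be maximized unit by unit.

\subsection{Pay-as-bid auction games with random demand}

Let $\N=\{1,\dots,n\}$ be the set of producers and let $\hat p>0$ be the price cap. Producer $i$ has a capacity $k_i>0$ and a cost function $C_i(q)=\int_0^qc_i$, where the marginal cost $c_i:(0,k_i)\to[0,\hat p)$ is non-decreasing. Thus capacity counts only the units that cost less than the cap. We write $k=\sum_ik_i$. The cost $C_i$ is strictly convex when $c_i$ is strictly increasing.

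The demand $D:[0,\hat p]\to\R_+$ is a random continuous non-increasing function. Throughout the paper we assume that
$$G(x,p)=\mathbb P(D(p)>x)$$
is continuous and positive on $[0,k]\times[0,\hat p]$. It is non-increasing in both variables. We put
$$\Lambda=-\log G,\qquad g=G(k,\hat p)>0 .$$

\begin{assumption}[Non-increasing hazard rate]\label{as:hazard}
For every $y\ge0$, the increment $\Lambda(x+y,p)-\Lambda(x,p)$ is non-increasing in $x$ and in $p$.
\end{assumption}

When $\Lambda$ is differentiable, this says that the hazard rate $\partial_x\Lambda$ of $D(p)$ is non-increasing in $x$ and $p$. The assumption implies that $\Lambda$ is concave in $x$.

\begin{example}\label{ex:additive}
Let $D(p)=[\xi-w(p)]_+$, where $w\ge0$ is continuous and non-decreasing and $x\mapsto\mathbb P(\xi>x)$ is positive and log-convex on $\R_+$. Then Assumption \ref{as:hazard} holds. The shock $\xi$ may have an exponential, centered Laplace or Lomax distribution, or any mixture of these. No curvature condition on $w$ is needed. Demand is \emph{inelastic} when it does not depend on $p$, and we then write $G(x)$ and $\Lambda(x)$.
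\end{example}

For $\kappa>0$, let $\A(\kappa)$ be the set of non-decreasing right-continuous functions $F:[0,\hat p]\to[0,\kappa]$ with $F(\hat p)=\kappa$. We set $F(0-)=0$ and $\Delta F(p)=F(p)-F(p-)$. The \emph{bid function} of $F$ is
$$F^{-1}(q)=\min\{p:F(p)\ge q\},\qquad 0<q<\kappa .$$
Every non-decreasing map from $(0,\kappa)$ to $[0,\hat p]$ agrees almost everywhere (a.e.) with a bid function.

We regard $\A(\kappa)$ as a subset of $L^1[0,\hat p]$. It is convex, and it is compact by Helly's theorem. Two supply functions have the same $L^1$ distance as their bid functions, and convergence in $\A(\kappa)$ implies a.e.\ convergence of the bid functions. For each $p$ the map $F\mapsto F(p)$ is upper semicontinuous, since $F(p)=\inf_{\delta>0}\delta^{-1}\int_p^{p+\delta}F$ for $p<\hat p$.

Producer $i$ chooses a supply function $S_i$ in $\A(k_i)$. For a profile $S$ in $\mc S=\prod_i\A(k_i)$ we write
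$$Q=\sum_jS_j,\qquad Q_{-i}=Q-S_i,\qquad P_i=S_i^{-1},\qquad P=Q^{-1}.$$
The market-clearing price $p^*$ is the least $p$ with $Q(p)\ge D(p)$, or $\hat p$ if there is none. Offers at $p^*$ are accepted pro rata, so producer $i$ sells
$$q_i^*=S_i(p^*-)+\Delta S_i(p^*)\min\left\{1,\frac{D(p^*)-Q(p^*-)}{\Delta Q(p^*)}\right\},$$
where the last term is zero if $\Delta Q(p^*)=0$.

\begin{definition}[Pay-as-bid auction game]
The \emph{pay-as-bid (PAB) auction game} has players $\N$, strategy profiles $\mc S$ and utilities
$$u_i(S)=\E\left[\int_0^{q_i^*}P_i(q)\dd q-C_i(q_i^*)\right].$$
A profile $S$ is an \emph{$\eta$-equilibrium} if no producer can gain more than $\eta$ by changing its supply function. It is a \emph{Nash equilibrium} if this holds with $\eta=0$.
\end{definition}

Equilibria are thus in pure strategies unless we say otherwise.

\begin{remark}
Allowing $S_i(\hat p)<k_i$ would not change the Nash equilibria. Offering the withheld units at the cap never lowers the producer's profit, and raises it when $D(\hat p)>k$.
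\end{remark}

Consider unit $q$ of producer $i$, offered at the price $p=P_i(q)$. Its \emph{position} in the merit order is
\begin{equation}\label{eq:position}
z_i(q)=q+Q_{-i}(p-)+\frac{q-S_i(p-)}{\Delta S_i(p)}\,\Delta Q_{-i}(p),
\end{equation}
where the fraction is zero if $\Delta S_i(p)=0$. The fraction lies in $[0,1]$, so that
\begin{equation}\label{eq:bounds}
q+Q_{-i}(p-)\le z_i(q)\le q+Q_{-i}(p).
\end{equation}

\begin{lemma}[Merit order]\label{le:merit}
For every $S$ in $\mc S$ the following hold.
\begin{enumerate}
\item[(i)] $u_i(S)=\int_0^{k_i}\pi_i(q,S)\dd q$, where $\pi_i(q,S)=(P_i(q)-c_i(q))\,G(z_i(q),P_i(q))$.
\item[(ii)] For every bounded Borel function $f$,
$$\sum_{i\in\N}\int_0^{k_i}f(z_i(q),P_i(q))\dd q=\int_0^kf(z,P(z))\dd z .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=P_i(q)$. If $\Delta Q(p)=0$, then $z_i(q)=Q(p)$. If $\Delta S_i(p)>0$ and $q=S_i(p-)+t\Delta S_i(p)$, then $z_i(q)=Q(p-)+t\Delta Q(p)$. These two cases cover all but countably many $q$.

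(i) In both cases the unit is sold when $D(p)>z_i(q)$ and is not sold when $D(p)<z_i(q)$. Equality has probability zero, since $z_i(q)>0$ and $G$ is continuous. The claim follows from Fubini's theorem.

(ii) The maps $P_i$ and $P$ send Lebesgue measure to $\mathrm dS_i$ and $\mathrm dQ$. Hence the prices at which $Q$ is continuous contribute $\int_{\{\Delta Q=0\}}f(Q(p),p)\dd Q(p)$ to each side. At a jump $p$ of $Q$, producer $i$ contributes
$$\frac{\Delta S_i(p)}{\Delta Q(p)}\int_{Q(p-)}^{Q(p)}f(z,p)\dd z$$
to the left-hand side. Summing over $i$ gives the contribution of $p$ to the right-hand side.
\end{proof}

\subsection{Best responses and Nash equilibria}

We say that $\varphi(q,p)$ has \emph{decreasing differences} if $\varphi(q,p')-\varphi(q,p)$ is non-increasing in $q$ whenever $p<p'$. This property is symmetric in the two variables. Assumption \ref{as:hazard} therefore gives
\begin{equation}\label{eq:dd}
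(q,p)\mapsto\Lambda(q+\rho(p),p)\ \text{ has decreasing differences for every non-decreasing }\rho\ge0,
\end{equation}
wherever it is defined. The best profit available to unit $q$ of producer $i$ is
\begin{equation}\label{eq:Pi}
\Pi_i(q,S)=\max_{c_i(q)\le p\le\hat p}\,(p-c_i(q))\,G(q+Q_{-i}(p-),p).
\end{equation}
The function being maximized is upper semicontinuous in $p$, so it has a largest maximizer $\beta_i(q)$. Taking $p=\hat p$ shows that
\begin{equation}\label{eq:Pibounds}
0<g\,(\hat p-c_i(q))\le\Pi_i(q,S)\le\beta_i(q)-c_i(q)\le\hat p-c_i(q).
\end{equation}
Letting $p$ increase to $\beta_i(q)$ gives the equivalent expression
\begin{equation}\label{eq:Pisup}
\Pi_i(q,S)=\sup_{c_i(q)\le p\le\hat p}\,(p-c_i(q))\,G(q+Q_{-i}(p),p).
\end{equation}
In particular, $\Pi_i(q,\cdot)$ is lower semicontinuous on $\mc S$.

\begin{proposition}[Unit-by-unit best response]\label{pr:br}
Under Assumption \ref{as:hazard}, for every $S$ in $\mc S$ and $i$ in $\N$, the function $\beta_i$ is non-decreasing, $\pi_i(\cdot,S)\le\Pi_i(\cdot,S)$, and
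$$\sup_{T_i\in\A(k_i)}u_i(T_i,S_{-i})=\int_0^{k_i}\Pi_i(q,S)\dd q .$$
Hence $S$ is a Nash equilibrium if and only if $\pi_i(\cdot,S)=\Pi_i(\cdot,S)$ a.e.\ for every $i$.
\end{proposition}

\begin{proof}
Suppose that $q<q'$ and $p'=\beta_i(q')<p=\beta_i(q)$. Then $p'>c_i(q')\ge c_i(q)$. Consider the ratio
$$\frac{p-c_i(x)}{p'-c_i(x)}\cdot\frac{G(x+Q_{-i}(p-),p)}{G(x+Q_{-i}(p'-),p')},\qquad q\le x\le q'.$$
The first factor is non-decreasing in $x$ because $c_i$ is, and the second is non-decreasing by \eqref{eq:dd}. The ratio is at least $1$ at $x=q$, hence also at $x=q'$. So $p$ is a maximizer for the unit $q'$, which contradicts the choice of $p'$. Thus $\beta_i$ is non-decreasing.

The inequality $\pi_i\le\Pi_i$ follows from \eqref{eq:bounds}. Since $\Pi_i$ does not depend on $S_i$, it follows that $\int\Pi_i$ bounds the utility of every deviation. Conversely, for $0<\tau<1$ let $T_i^\tau$ be the supply function with the non-decreasing bid function
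$$b_i^\tau=\tau c_i+(1-\tau)\beta_i .$$
Since $b_i^\tau(q)<\beta_i(q)$, we have $Q_{-i}(b_i^\tau(q))\le Q_{-i}(\beta_i(q)-)$, and therefore
\begin{equation}\label{eq:undercut}
(b_i^\tau(q)-c_i(q))\,G\big(q+Q_{-i}(b_i^\tau(q)),b_i^\tau(q)\big)\ge(1-\tau)\,\Pi_i(q,S).
\end{equation}
By \eqref{eq:bounds}, $u_i(T_i^\tau,S_{-i})\ge(1-\tau)\int\Pi_i$. Letting $\tau\to0$ completes the proof.
\end{proof}

\section{Existence and uniqueness of Nash equilibria}\label{sec:main}

We first define the logarithmic regret and split it into three parts. We then prove that it is convex and that its minimum is zero.

\subsection{The logarithmic regret}

\begin{definition}
The \emph{logarithmic regret} of a profile $S$ is
$$V(S)=\sum_{i\in\N}\int_0^{k_i}\log\frac{\Pi_i(q,S)}{[\pi_i(q,S)]_+}\dd q\ \in[0,+\infty],$$
where a positive number divided by zero is $+\infty$.
\end{definition}

Define
\begin{align}
J_i(S_i)&=\int_0^{k_i}\log\frac{\hat p-c_i(q)}{[P_i(q)-c_i(q)]_+}\dd q=\int_0^{\hat p}\int_0^{S_i(p)}\frac{\mathrm dq\dd p}{[p-c_i(q)]_+},\label{eq:J}\\
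B(S)&=\int_0^k\Lambda(z,P(z))\dd z=\sum_{i\in\N}\int_0^{k_i}\Lambda(z_i(q),P_i(q))\dd q .\label{eq:B}
\end{align}
The second equality in \eqref{eq:J} is Tonelli's theorem, since $P_i(q)\le p$ if and only if $q\le S_i(p)$. The second equality in \eqref{eq:B} is Lemma \ref{le:merit}(ii). Expanding the logarithm gives
\begin{equation}\label{eq:split}
V(S)=\sum_{i\in\N}J_i(S_i)+B(S)+\sum_{i\in\N}\int_0^{k_i}\log\frac{\Pi_i(q,S)}{\hat p-c_i(q)}\dd q .
\end{equation}
The last two terms are bounded, by positivity of $G$ and by \eqref{eq:Pibounds}.

Identity \eqref{eq:B} is the central step. The individual terms on its right-hand side depend on who is ahead of whom, and in general they are neither convex nor continuous in $S$. Their sum depends only on the aggregate supply.

\subsection{Convexity}

The next lemma is a classical property of monotone transport costs. We include its short proof.

\begin{lemma}\label{le:transport}
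Let $\varphi:(0,\kappa)\times[0,\hat p]\to\R$ be bounded, Borel, right-continuous in $p$, and have decreasing differences. Then $F\mapsto\int_0^\kappa\varphi(q,F^{-1}(q))\dd q$ is convex on $\A(\kappa)$.
\end{lemma}

\begin{proof}
Let $p_l=l\hat p/N$ for $0\le l\le N$, and let $\lceil\cdot\rceil$ denote rounding up to this grid. Since $\lceil F^{-1}(q)\rceil\le p_l$ if and only if $q\le F(p_l)$,
$$\int_0^\kappa\varphi(q,\lceil F^{-1}(q)\rceil)\dd q=\int_0^\kappa\varphi(q,\hat p)\dd q-\sum_{l=0}^{N-1}\int_0^{F(p_l)}\big(\varphi(q,p_{l+1})-\varphi(q,p_l)\big)\dd q .$$
Each integrand in the sum is non-increasing in $q$, so the right-hand side is convex in $F$. As $N\to\infty$, the left-hand side tends to the functional in the statement, by right-continuity and dominated convergence.
\end{proof}

Each $J_i$ is lower semicontinuous, by Fatou's lemma applied to its first expression in \eqref{eq:J}. It is convex by the second expression, because $1/[p-c_i(q)]_+$ is non-decreasing in $q$. Hence
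$$\mc X=\{T\in\mc S:\ J_i(T_i)\le k_i\log(2/g)\text{ for every }i\in\N\}$$
is compact and convex. It contains the profile that offers every unit at the cap. For $S$ in $\mc S$ and $T$ in $\mc X$, put
\begin{align*}
I_i(T_i,S)&=\int_0^{k_i}\Lambda\big(q+Q_{-i}(T_i^{-1}(q)),\,T_i^{-1}(q)\big)\dd q,\\
\Phi(S,T)&=B(S)+\sum_{i\in\N}\big(J_i(S_i)-J_i(T_i)-I_i(T_i,S)\big),
\end{align*}
where $Q_{-i}$ is computed from $S$.

\begin{proposition}\label{pr:convex}
Under Assumption \ref{as:hazard}, the following hold.
\begin{enumerate}
\item[(i)] For $T$ in $\mc X$, the map $S\mapsto B(S)-\sum_iI_i(T_i,S)$ is convex and lower semicontinuous on $\mc S$.
\item[(ii)] For $S$ in $\mc X$, the map $T\mapsto\Phi(S,T)$ is concave on $\mc X$, and $\Phi(S,S)\le0$.
\item[(iii)] $V(S)=\sup_{T\in\mc X}\Phi(S,T)$ for every $S$ in $\mc S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma \ref{le:transport} with $\varphi=\Lambda$ shows that $B$ is convex in $Q$, hence in $S$. It is continuous by dominated convergence. For fixed $p$, the quantity $Q_{-i}(p)$ is linear and upper semicontinuous in $S$. The function $\Lambda$ is concave, continuous and non-decreasing in its first variable. Hence $I_i(T_i,\cdot)$ is concave. It is upper semicontinuous by the reverse Fatou lemma, since $\Lambda$ is bounded.

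(ii) By \eqref{eq:dd}, Lemma \ref{le:transport} applies to $\varphi(q,p)=\Lambda(q+Q_{-i}(p),p)$. So $I_i(\cdot,S)$ is convex, as is $J_i$. Moreover, \eqref{eq:bounds} and \eqref{eq:B} give $B(S)\le\sum_iI_i(S_i,S)$, that is, $\Phi(S,S)\le0$.

(iii) Writing $b_i=T_i^{-1}$, we have
$$-J_i(T_i)-I_i(T_i,S)=\int_0^{k_i}\log\frac{(b_i(q)-c_i(q))\,G\big(q+Q_{-i}(b_i(q)),b_i(q)\big)}{\hat p-c_i(q)}\dd q .$$
Comparing with \eqref{eq:Pisup} and \eqref{eq:split} gives $\Phi(S,T)\le V(S)$. For $\tau\le1/2$, the profile $T^\tau$ from the proof of Proposition \ref{pr:br} lies in $\mc X$, by \eqref{eq:Pibounds}. By \eqref{eq:undercut},
$$\Phi(S,T^\tau)\ge V(S)+k\log(1-\tau).$$
Letting $\tau\to0$ proves the claim.
\end{proof}

\subsection{Existence, uniqueness and characterization}

We use the following inequality of \citet{fan}. Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\Phi:X\times X\to\R$ be lower semicontinuous in its first argument and concave in its second, with $\Phi(x,x)\le0$ for all $x$. Then some $x^*$ in $X$ satisfies $\Phi(x^*,y)\le0$ for all $y$ in $X$.

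\begin{theorem}\label{th:main}
Consider a PAB auction game that satisfies Assumption \ref{as:hazard}. Then:
\begin{enumerate}
\item[(i)] the logarithmic regret $V$ is convex and lower semicontinuous on $\mc S$;
\item[(ii)] its minimum is zero and its minimizers are exactly the Nash equilibria, which therefore form a non-empty compact convex set;
\item[(iii)] if all cost functions are strictly convex, the Nash equilibrium is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{pr:convex}(i) and (iii),
\begin{equation}\label{eq:JW}
V(S)=\sum_{i\in\N}J_i(S_i)+W(S),
\end{equation}
where $W$ is a supremum of convex lower semicontinuous functions. The function $W$ is the sum of the last two terms in \eqref{eq:split}, so it is bounded. Each $J_i$ is convex and lower semicontinuous as well.

(ii) By Proposition \ref{pr:convex}(i) and (ii), Fan's inequality applies to $\Phi$ on $\mc X$. It gives a profile $S^*$ with $V(S^*)=\sup_T\Phi(S^*,T)\le0$. Since $V\ge0$, the minimum is zero. By Proposition \ref{pr:br}, $V(S)=0$ if and only if $S$ is a Nash equilibrium.

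(iii) If $c_i$ is strictly increasing, then $s\mapsto\int_0^s\mathrm dq/[p-c_i(q)]_+$ is strictly convex where it is finite. Two distinct elements of $\A(k_i)$ differ on a set of positive measure. So $J_i$ is strictly convex where it is finite, and by \eqref{eq:JW} the same holds for $V$. Hence $V$ has only one minimizer.
\end{proof}

Equilibrium supply functions need not be continuous, as the next example shows.

\begin{example}
Take two producers with constant marginal costs $c_1,c_2$ and an inelastic demand with $G(x)=e^{-\lambda x}$. Writing $j$ for the rival of $i$, let
$$p_0=\max_{i=1,2}\big\{c_i+(\hat p-c_i)e^{-\lambda k_j}\big\},\qquad S_j(p)=\frac1\lambda\log\frac{p-c_i}{p_0-c_i}\quad\text{for }p_0\le p<\hat p,$$
with $S_j=0$ below $p_0$. Every price in $[p_0,\hat p]$ attains the maximum in \eqref{eq:Pi}. At least one producer offers its whole capacity below the cap, so there are no ties and $V(S)=0$. Unless the two terms defining $p_0$ are equal, the other producer offers a block of positive size at the cap.
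\end{example}

\subsection{Necessity of the hazard rate condition}

Assumption \ref{as:hazard} excludes some familiar distributions, such as the normal one. For smooth inelastic demand, no weaker condition on demand alone can guarantee existence.

\begin{theorem}\label{th:necessity}
Let demand be inelastic, with $G$ positive and twice continuously differentiable on $\R_+$. The following are equivalent:
\begin{enumerate}
\item[(a)] the hazard rate $h=-G'/G$ is non-increasing;
\item[(b)] the PAB auction game has a Nash equilibrium for every set of producers;
\item[(c)] it has a Nash equilibrium for every pair of identical producers with zero costs.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}. It makes no symmetry or regularity assumption on the equilibrium. Where the hazard rate increases, a producer gains by pooling its units at one price, and any such block can be profitably raised or undercut.

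\section{Approximation and competitiveness}\label{sec:approx}

In this section Assumption \ref{as:hazard} holds. By Proposition \ref{pr:br}, the sum of the producers' best gains from deviating is
$$r(S)=\sum_{i\in\N}\int_0^{k_i}\big(\Pi_i(q,S)-\pi_i(q,S)\big)\dd q .$$
Since $a-b\le a\log(a/b)$ for $a\ge b>0$, we have
\begin{equation}\label{eq:rV}
r(S)\le\hat p\,V(S).
\end{equation}

\subsection{Finite-dimensional convex programs}

\begin{lemma}[Stability]\label{le:stable}
If $S^m\to S$ in $\mc S$ and $r(S^m)\to0$, then $S$ is a Nash equilibrium.
\end{lemma}

\begin{proof}
Along a subsequence, $\Pi_i(q,S^m)-\pi_i(q,S^m)\to0$ and $P_i^m(q)\to P_i(q)$ for every $i$ and a.e.\ $q$. Lower semicontinuity gives $\liminf_m\pi_i(q,S^m)\ge\Pi_i(q,S)>0$. Hence $P_i(q)>c_i(q)$ and
$$\limsup_m\Lambda(z_i^m(q),P_i^m(q))\le\log\frac{P_i(q)-c_i(q)}{\Pi_i(q,S)}=\Lambda(z_i(q),P_i(q))-\log\frac{\Pi_i(q,S)}{\pi_i(q,S)} .$$
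Integrate, sum over $i$, and use \eqref{eq:B} and the reverse Fatou lemma. This gives $B(S)=\lim_mB(S^m)\le B(S)-V(S)$, so $V(S)=0$.
\end{proof}

Let $\delta=\hat p/N$, and let $\mc S_N$ be the set of profiles whose bids are all multiples of $\delta$. It is a polytope of dimension $nN$. Let $\omega(\delta)$ be the largest increment of $\Lambda(x,\cdot)$ over a price interval of length $\delta$, taken over all $x$ in $[0,k]$.

\begin{proposition}\label{pr:grid}
Under Assumption \ref{as:hazard}, the convex program $\min_{\mc S_N}V$ has value at most
$$\eta_N=k\,\omega(\delta)+\sum_{i\in\N}\int_0^{k_i}\min\left\{\log\frac1g,\ \frac{\delta}{g\,(\hat p-c_i(q))}\right\}\dd q ,$$
and $\eta_N\to0$. Its solutions are $\hat p\eta_N$-equilibria of the PAB auction game, and their limit points are Nash equilibria.
\end{proposition}

\begin{proof}
Let $S^*$ be a Nash equilibrium and round all its bids up to the grid. This gives the profile $S^N(p)=S^*(\lfloor p\rfloor)$, where $\lfloor\cdot\rfloor$ denotes rounding down. Each $J_i$ weakly decreases, and $B$ increases by at most $k\omega(\delta)$. Comparing the prices $p$ and $\lfloor p\rfloor$ in \eqref{eq:Pisup} gives $\Pi_i(q,S^N)\le\Pi_i(q,S^*)+\delta$. Together with \eqref{eq:Pibounds}, this yields
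$$\frac{\Pi_i(q,S^N)}{\Pi_i(q,S^*)}\le\min\left\{\frac1g,\ 1+\frac{\delta}{g\,(\hat p-c_i(q))}\right\}.$$
Since $V(S^*)=0$, equation \eqref{eq:split} gives $V(S^N)\le\eta_N$. Uniform continuity of $\Lambda$ and dominated convergence give $\eta_N\to0$. The remaining claims follow from \eqref{eq:rV} and Lemma \ref{le:stable}.
\end{proof}

If $\Lambda$ is Lipschitz in $p$ and marginal costs are bounded away from the cap, then $\eta_N=O(1/N)$.

\subsection{The limit of the Lipschitz games}

Following \citet{vanelli}, the \emph{$\lip$-PAB auction game} restricts producer $i$ to those supply functions in $\A(k_i)$ that vanish at $0$ and are $K$-Lipschitz. We can now identify its limit under demand uncertainty.

\begin{corollary}\label{co:lip}
Let Assumption \ref{as:hazard} hold, let the costs be strictly convex, and let $S^*$ be the Nash equilibrium of the PAB auction game. For large $K$, the $\lip$-PAB auction game has $\varepsilon_K$-equilibria with $\varepsilon_K\to0$ as $K\to\infty$. Every such family converges to $S^*$ in $L^1$.
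\end{corollary}

\begin{proof}
Equilibrium bids are positive, so $S^*(0)=0$. Let $L^N$ interpolate $S^*$ linearly between the grid points. It is $K$-Lipschitz when $K\ge k/\delta$. Compare $L^N$ with the profile $S^N$ of the previous proof. Almost every unit has the same position in both, and its bid in $L^N$ is lower by at most $\delta$. Hence $\pi_i(q,L^N)\ge\pi_i(q,S^N)-\delta$. Since $L^N\ge S^N$, we also have $\Pi_i(q,L^N)\le\Pi_i(q,S^N)$. So $r(L^N)\le\hat p\eta_N+k\delta$, which proves the first claim.

Now let $S$ be an $\varepsilon_K$-equilibrium of the $\lip$-PAB auction game with $K\ge k/(g\hat p)$. By \eqref{eq:Pibounds}, $\beta_i\ge g\hat p$. The bid function $\beta_i(q)-(k_i-q)/K$ is therefore positive. It increases at rate at least $1/K$, so it is feasible in the Lipschitz game. It lies strictly below $\beta_i$, so each unit earns at least $\Pi_i(q,S)-k_i/K$. Hence $r(S)\le n\varepsilon_K+k^2/K$. Compactness, Lemma \ref{le:stable} and Theorem \ref{th:main}(iii) give the second claim.
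\end{proof}

\subsection{Comparison with perfect competition}

With deterministic affine demand and quadratic costs, the limit found by \citet{vanelli} equalizes the producers' marginal costs. Under demand uncertainty this fails unless the producers are identical.

\begin{proposition}\label{pr:ineff}
Let demand be as in Example \ref{ex:additive} with $w(p)=\gamma p$ and $\gamma\ge0$. Let $c_i(q)=b+a_iq$ and $k_i=(\hat p-b)/a_i$, where $0\le b<\hat p$ and $a_i>0$. The Nash equilibrium equalizes marginal costs at every price if and only if $a_1=\dots=a_n$.
\end{proposition}

\begin{proof}
If the producers are identical, the equilibrium is symmetric by uniqueness. Conversely, equal marginal costs mean that $S_i=s_iQ$ with $s_i=k_i/k$. Unit $s_iz$ of producer $i$ then has position $z$, bid $P(z)$, and a marginal cost $c(z)$ that does not depend on $i$. We have $Q_{-i}(P(x)-)\le(1-s_i)x$. By Proposition \ref{pr:br}, for a.e.\ $z$ the function
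$$x\mapsto(P(x)-c(z))\,G\big(s_iz+(1-s_i)x,\,P(x)\big)$$
is therefore maximal at $x=z$, for every $i$. Choose such a $z$ at which $P$ is differentiable and the hazard rate $h$ of $\xi$ exists at $z+\gamma P(z)$. This rate is positive, because $-\log\mathbb P(\xi>x)$ is concave and tends to infinity. The first-order condition is
$$P'(z)\left(\frac1{P(z)-c(z)}-\gamma h\right)=(1-s_i)\,h .$$
Its left-hand side does not depend on $i$, so all $s_i$ are equal.
\end{proof}

Convexity also limits the departure from competition. Suppose that demand is inelastic and costs are strictly convex. The competitive supply
$$Y_i(p)=\big|\{q:c_i(q)\le p\}\big|$$
is then continuous, where $|\cdot|$ is Lebesgue measure. Let $Y=\sum_iY_i$. The competitive price at demand $x$ is $c(x)=Y^{-1}(x)$ for $x<k$ and $c(x)=\hat p$ for $x\ge k$. With truthful bids and uniform pricing, the expected payment is
$$R^c=\E\big[\min\{D,k\}\,c(D)\big].$$
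Let $R^*$ be the expected payment in the pay-as-bid equilibrium, and let $\mc H=\sum_i(k_i/k)^2$ be the Herfindahl index of capacities.

\begin{theorem}\label{th:comp}
Let demand be inelastic and satisfy Assumption \ref{as:hazard}, with $\Lambda$ strictly increasing and $h_0$-Lipschitz on $[0,k]$. Suppose that, for some $\alpha>0$,
$$c_i(q')-c_i(q)\ge\alpha\,\frac{q'-q}{k_i}\qquad\text{for all }i\in\N\text{ and }q<q'.$$
Then
$$|R^*-R^c|\le\hat p\,k\,\sqrt{\frac{h_0k\,\hat p}{\alpha}\,\mc H}\,.$$
\end{theorem}

\begin{proof}
We compare the equilibrium $S^*$ with price-taking bids. The function
$$P^c(z)=\E[c(D)\mid D>z]$$
is continuous and strictly increasing on $[0,k]$, with $P^c(k)=\hat p$. Let $S^c$ be the profile in which unit $q$ of producer $i$ is offered at $P^c(z)$, where $z=Y(c_i(q))$. The position of this unit is $z$, and the aggregate supply $Q^c$ has bid function $P^c$. The function
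$$x\mapsto(P^c(x)-c_i(q))\,G(x)=\E\big[(c(D)-c_i(q))\,\mathbf 1_{\{D>x\}}\big]$$
is maximal at $x=z$, where it equals $\pi_i(q,S^c)$.

Fix $p\ge c_i(q)$ and let $x=Q^c(p-)$. Then $p\le P^c(x)$ and $q+Q^c_{-i}(p-)\ge x-(k_i-q)$. Therefore
$$(p-c_i(q))\,G(q+Q^c_{-i}(p-))\le e^{h_0(k_i-q)}(P^c(x)-c_i(q))\,G(x)\le e^{h_0(k_i-q)}\pi_i(q,S^c).$$
Maximizing over $p$, taking logarithms and integrating gives $V(S^c)\le h_0k^2\mc H/2$.

Where it is finite, $1/[p-c_i(q)]_+$ increases in $q$ at rate at least $\alpha/(k_i\hat p^2)$. By \eqref{eq:J} and \eqref{eq:JW}, $V$ is strongly convex in $L^2$ with these moduli. Since $S^*$ minimizes $V$ and $V(S^*)=0$,
$$\frac{\alpha}{2\hat p^2}\sum_{i\in\N}\frac{\|S_i^c-S_i^*\|_2^2}{k_i}\le V(S^c)\le\frac{h_0k^2\mc H}2 .$$
Let $P^*$ be the aggregate bid function of $S^*$. Lemma \ref{le:merit} gives $R^*=\int_0^kP^*G$, and Fubini's theorem gives $R^c=\int_0^kP^cG$. By the Cauchy--Schwarz inequality,
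$$|R^*-R^c|\le\|P^*-P^c\|_1\le\sum_{i\in\N}\|S_i^*-S_i^c\|_1\le\sqrt{\hat p\,k}\,\left(\sum_{i\in\N}\frac{\|S_i^c-S_i^*\|_2^2}{k_i}\right)^{1/2}.$$
The last two displays prove the claim.
\end{proof}

Splitting every producer into $m$ equal parts divides $\mc H$ by $m$ and changes neither $R^c$ nor the other constants. The expected payment then converges to the competitive one. We do not claim that the rate is optimal.

\section{The exponential demand and private costs case}\label{sec:private}

In this section $G(x,p)=e^{-\lambda x}G(0,p)$ for all $x\ge0$, with $\lambda>0$. This is the case in Example \ref{ex:additive} when $\xi$ is exponential.

Each producer $i$ privately observes a type $t_i$, drawn from an arbitrary probability space. The types and the demand are mutually independent. The type determines, measurably, a capacity $k_i(t_i)>0$ and a strictly increasing marginal cost $c_i(\cdot,t_i)$ with values in $[0,\hat p)$. Capacities are uniformly bounded. We denote by $Y_i(p,t_i)=|\{q:c_i(q,t_i)\le p\}|$ the competitive supply, which is continuous in $p$.

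A strategy measurably assigns a supply function $S_i(\cdot,t_i)$ in $\A(k_i(t_i))$ to each type. A strategy profile is a \emph{Bayesian equilibrium} if almost every type of every producer maximizes its expected utility. For a function $F(p,t_i)$, write
$$\ov F(p)=-\frac1\lambda\log\E\,e^{-\lambda F(p,t_i)} .$$
The function $\ov Y_i$ is continuous and non-decreasing, with $\ov Y_i(0)=0$. It is thus the competitive supply of a producer with capacity $\ov Y_i(\hat p)$ and strictly increasing marginal cost $\ov Y_i^{-1}$. The \emph{averaged game} is the PAB auction game among these $n$ producers. By Theorem \ref{th:main}, it has a unique Nash equilibrium $S^*$.

\begin{theorem}\label{th:private}
With exponential demand and independent, strictly convex private costs as above, there is a Bayesian equilibrium, and it is unique up to null sets of types. It has the form
\begin{equation}\label{eq:private}
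S_i(p,t_i)=Y_i(\chi_i(p),t_i),\qquad p\in[0,\hat p],
\end{equation}
for non-decreasing functions $\chi_i$ that do not depend on the type, and it satisfies $\ov S_i=S_i^*$.
\end{theorem}

\begin{proof}
Fix a strategy profile and let $\rho_i=\sum_{j\ne i}\ov S_j$. By independence and \eqref{eq:bounds}, unit $q$ of producer $i$, offered at $p$, is sold with a probability between
$$G(q+\rho_i(p),p)\qquad\text{and}\qquad G(q+\rho_i(p-),p).$$
These bounds are all that the proof of Proposition \ref{pr:br} uses about the rivals. A type is therefore best responding if and only if a.e.\ unit $q$ satisfies two conditions:
\begin{enumerate}
\item[(a)] its bid maximizes $(p-v)\,e^{-\lambda\rho_i(p-)}G(0,p)$, where $v=c_i(q,t_i)$;
\item[(b)] its probability of sale equals the upper bound.
\end{enumerate}

Consider (a). If $v<v'$, every maximizer for $v$ is at most every maximizer for $v'$. Indeed, for $p'<p$ the ratio $(p-v)/(p'-v)$ is strictly increasing in $v<p'$. Hence the largest maximizer $b_i(v)$ is non-decreasing in $v$, and it is the only maximizer for all but countably many $v$. Let
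$$\chi_i(p)=\sup\big(\{0\}\cup\{v\in[0,\hat p):b_i(v)\le p\}\big).$$
Since $c_i(\cdot,t_i)$ is strictly increasing, (a) holds for a.e.\ unit if and only if \eqref{eq:private} holds. Notice that $\chi_i$ depends on the profile only through $\ov S_{-i}$.

Next, (b) holds for almost every type of every producer if and only if no two of the functions $\ov S_i$ have a common jump. To see this, observe that $\ov S_i$ jumps at $p$ exactly when $S_i(\cdot,t_i)$ does so with positive probability. If two producers do so at the same price, \eqref{eq:position} shows that (b) fails on the corresponding blocks. If there is no common jump, then almost surely $S_i(\cdot,t_i)$ is continuous at each of the countably many jumps of $\rho_i$. Almost every unit is then offered at a price where the two bounds coincide.

We have shown that a profile is a Bayesian equilibrium if and only if \eqref{eq:private} holds almost surely and the $\ov S_i$ have no common jumps. The same characterization applies to the averaged game, in which each producer has one type. Moreover, \eqref{eq:private} implies $\ov S_i=\ov Y_i\circ\chi_i$.

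If $S$ is a Bayesian equilibrium, it follows that $\ov S$ is a Nash equilibrium of the averaged game. So $\ov S=S^*$. This determines each $\chi_i$, and then \eqref{eq:private} determines $S$. Conversely, compute $\chi_i$ from $S^*_{-i}$ and define $S$ by \eqref{eq:private}. Then $\ov S_i=\ov Y_i\circ\chi_i=S_i^*$, so $S$ satisfies the characterization and is a Bayesian equilibrium.
\end{proof}

\begin{remark}
A type may include a private random signal that does not affect costs. For exponential demand and strictly convex costs, Theorem \ref{th:private} therefore gives uniqueness among mixed strategies as well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied pay-as-bid auction games with asymmetric producers, a price cap, and a random demand that can exceed capacity. When the hazard rate of demand is non-increasing, the pure-strategy Nash equilibria are the minimizers of a convex function. This gives existence, uniqueness for strictly convex costs, and a method of computation, with no restriction on slopes and no differential equations. For smooth inelastic demand, the hazard rate condition is necessary if equilibria are to exist for every set of producers.

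Some questions remain open. We rule out additional mixed equilibria, and allow private costs, only for exponential demand. We compare pay-as-bid with perfect competition, but do not rank it against strategic bidding under uniform pricing. Finally, identity \eqref{eq:B} relies on a single merit order, and we do not know whether it has an analogue on a congested network.

\appendix
\section{Proof of Theorem \ref{th:necessity}}\label{app}

Theorem \ref{th:main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Suppose that (a) fails. Then there are $\alpha>0$ and a bounded interval $I=(x_0,x_1)\subset\R_+$ on which $h'\ge\alpha$. In particular $h>0$ on $I$, so $G$ is strictly decreasing there. Take two producers with zero costs and capacity $x_1$ each, and suppose that $S$ is a Nash equilibrium. We derive a contradiction.

Write $j$ for the rival of $i$. For a non-decreasing bid function $b$, let
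$$\ov u_i(b)=\int_0^{x_1}b(q)\,G\big(q+S_j(b(q)-)\big)\dd q$$
be the utility that producer $i$ would obtain if it won all ties. By \eqref{eq:bounds}, we have $u_i(S)\le\ov u_i(P_i)$, while the bid function $(1-\tau)b$ earns at least $(1-\tau)\ov u_i(b)$. Hence
\begin{equation}\label{eq:priority}
u_i(S)=\ov u_i(P_i)\ge\ov u_i(b)\qquad\text{for every non-decreasing }b .
\end{equation}

\emph{Step 1: all bids are positive.} Replacing $P_i$ by $\max\{P_i,\delta\}$ changes $\ov u_i$ by at least
$$\delta gS_i(0)-\delta\big(S_i(\delta)-S_i(0)\big).$$
If $S_i(0)>0$, this is positive for small $\delta$. So $S_i(0)=0$.

\emph{Step 2: no interval $(Q(p-),Q(p))$ meets $I$.} Suppose that one does. Then $p>0$, $Q(p-)<x_1$ and $G(Q(p-))>G(Q(p))$.

Assume first that both supply functions jump at $p$. A set of units of producer $i$ of positive measure is offered at $p$ and has positions in $I$. Each of these units would have a strictly smaller position if $i$ won the tie. Thus $u_i(S)<\ov u_i(P_i)$, contrary to \eqref{eq:priority}.

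Assume now that only $S_i$ jumps at $p$. Then $S_j(p)<x_1$, so $p<\hat p$. If $S_j(p+\delta)=S_j(p)$ for some $\delta>0$, producer $i$ increases $\ov u_i$ by raising its bids in $[p,p+\delta)$ to $p+\delta$. Otherwise, for every $\delta>0$, producer $j$ offers a positive quantity at prices in $(p,p+\delta]$. Each of these units earns at most $(p+\delta)G(Q(p))$. If their bids are lowered to $p$, each contributes at least
$$p\,G\big(S_i(p-)+S_j(p+\delta)\big)$$
to $\ov u_j$. As $\delta\to0$, this tends to $pG(Q(p-))>pG(Q(p))$. Both cases contradict \eqref{eq:priority}.

\emph{Step 3: a second variation.} By Lemma \ref{le:merit}(ii) and monotonicity of the positions, some producer $i$ has a non-empty open interval $A$ of units whose positions lie in $I$. By Step 2, $Q$ is continuous at $P_i(q)$ for every $q$ in $A$. Hence $P_i$ is strictly increasing on $A$, and on $A$ we have
$$z_i(q)=q+\rho(q),\qquad\text{where }\rho(q)=S_j(P_i(q)-)\text{ is non-decreasing}.$$

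Let $\phi$ be smooth with compact support in $A$. For small $|t|$, the relation $b_t(q+t\phi(q))=P_i(q)$ defines a non-decreasing bid function. A change of variables gives
$$\ov u_i(b_t)=\int_0^{x_1}P_i(q)\,G\big(q+\rho(q)+t\phi(q)\big)\,(1+t\phi'(q))\dd q .$$
This is twice differentiable in $t$ and, by \eqref{eq:priority}, maximal at $t=0$. Write $\pi=P_i\,G(z_i)$, which is locally bounded away from zero on $A$. The first-order condition is
$$\int_A\pi\,\big(\phi'-h(z_i)\phi\big)\dd q=0 .$$
Since $\phi$ is arbitrary, $\pi$ agrees a.e.\ on $A$ with a positive Lipschitz function satisfying $\pi'=-h(z_i)\pi$. We use this representative. Since $G''=(h^2-h')G$, the second-order condition reads
\begin{align*}
0&\ge\int_A\pi\,\Big(\big(h(z_i)^2-h'(z_i)\big)\phi^2-2h(z_i)\phi\phi'\Big)\dd q\\
&=-\int_Ah(z_i)\,(\pi\phi^2)'\dd q-\int_Ah'(z_i)\,\pi\phi^2\dd q\\
&=\int_A\pi\phi^2\,\big(\mathrm d(h\circ z_i)-h'(z_i)\dd q\big).
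\end{align*}
The function $h\circ z_i-\alpha z_i$ is non-decreasing on $A$, and its derivative is a.e.\ at least $h'(z_i)-\alpha$. Therefore, as measures on $A$,
$$\mathrm d(h\circ z_i)-h'(z_i)\dd q\ge\alpha\dd\rho .$$
It follows that $\int_A\pi\phi^2\dd\rho=0$ for every $\phi$, so $\rho$ is constant on $A$.

Finally, take $q_0<q_1$ in $A$ and raise the bids of the units in $(q_0,q_1)$ to $P_i(q_1)$. Since $\rho$ is constant, their probabilities of sale in $\ov u_i$ do not change. Since $P_i$ is strictly increasing on $A$, their prices strictly increase. This contradicts \eqref{eq:priority}. Hence (c) fails, and the proof is complete. \hfill$\square$

\end{document}
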